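# On the k-Server Problem with Spare Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that on every metric space, and for all $k\ge h\ge 2$, some deterministic on-line algorithm with $k$ servers is $O\big(\frac{k}{k-h+1}\log^8 h\big)$-competitive against an off-line algorithm with $h$ servers. On spaces with more than $k$ points this is optimal up to the polylogarithmic factor. The best bound in the literature for general spaces is $h$, obtained by leaving the spare servers idle. We use as a black box the $O(\log^2h)$-competitive randomized algorithm of a recent preprint by OpenAI. Our contribution is a deterministic rounding of fractional algorithms, which needs $\Omega(\log h)$ spare servers. It has three parts: a *skeleton* tree that follows the fractional solution, a *bank* of servers controlled by a dual quadratic form, and a *potential function* that keeps the spare servers evenly spread.

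## 1 Introduction

Let $\mathcal M$ be a metric space, finite or not, with distance $d$. In the $k$-server problem [13], $k$ servers occupy points of $\mathcal M$. Requests $\rho=r_1r_2\ldots$ arrive one at a time, and each must be covered by a server before the next is revealed. The cost is the total distance traveled. Let $\mathrm{opt}_h(\rho)$ be the least cost of serving $\rho$ with $h$ servers when $\rho$ is known in advance. An on-line algorithm with $k\ge h$ servers is *$c$-competitive against $h$ servers* if

$$\mathrm{cost}(\rho)\le c\cdot \mathrm{opt}_h(\rho)+C$$

for all $\rho$, with $C$ independent of $\rho$. Since $C$ may depend on the initial positions, we let all servers start at one point.

In the classical case $h=k$, Koutsoupias and Papadimitriou [12] showed that the work function algorithm is $(2k-1)$-competitive. Coester, Koutsoupias and Zbysiński [7] recently lowered this to $k$, which is optimal.

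The case $h<k$ is much less well understood. For paging, Sleator and Tarjan [15] found the exact deterministic ratio, $k/(k-h+1)$. Manasse, McGeoch and Sleator [13] proved the same lower bound on every space with more than $k$ points, and raised the following question.

**Question 1** *Do spare servers help in every metric space as they do in paging?*

Young [16] obtained the paging ratio for weighted paging. Bansal, Eliáš, Jeż and Koumoutsos [3] obtained a constant ratio on trees of bounded depth when $k/h$ is bounded away from 1. They also showed that the work function algorithm has ratio $\Omega(h)$ even when $k=2h$; its ratio is always at most $2h$ [11]. Bienkowski, Byrka, Coester and Jeż [5] constructed a space in which the ratio is $\Omega(\log\log h)$ for every $k$, so some loss relative to paging is unavoidable. For general spaces, no deterministic algorithm in the literature improves on ignoring the spare servers.

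We show that the loss is at most polylogarithmic. For all $k\ge h\ge2$ and every metric space, the deterministic ratio is

$$O\Big(\frac{k}{k-h+1}\,\log^8h\Big)$$

(Theorem 2). For large $h$, this beats the bound $h$ of [7] once $k-h$ exceeds a constant times $\log^8h$. It gives nothing new at $k=h$. The algorithm is not the work function algorithm, and we make no claim about its running time.

All measures in this paper have finite support, and $D(\mu,\mu')$ is the least cost of transporting $\mu$ to $\mu'$. A *fractional algorithm* of mass $h$ answers $r_j$ with a measure $\mu_j$ of total mass $h$ such that $\mu_j(r_j)\ge1$, and pays $D(\mu_{j-1},\mu_j)$. The expected occupancies of a randomized algorithm form a fractional algorithm of no greater cost. Hence Theorem 1 of [14], which gives a randomized $O(\log^2h)$-competitive algorithm on every metric space, implies:

**Fact 1** *For every $h\ge2$ and every metric space, some fractional on-line algorithm of mass $h$ has cost at most $O(\log^2h)\,\mathrm{opt}_h(\rho)+C$.*

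The rest of the paper rounds an arbitrary fractional algorithm (Theorem 1). This part does not use Fact 1. With the algorithm of [6] in place of Fact 1, our bound holds on $n$-point spaces with an extra factor $\log n$.

Several of our tools have earlier sources. Edge swaps come from dynamic Steiner trees [9]. Coppersmith, Doyle, Raghavan and Snir [8] brought effective resistances to server problems. The random partitions are Bartal's [4]. Rounding along a tree appears in [2], and balancing over intervals of doubling size goes back to sparse tables [10].

We use two conventions.

* The number of servers at a point may be negative while a request is being processed. Only the final configuration must be genuine. Its distance from the previous one is at most the total length of the moves.
* Every request, including the internal requests of Section 3, is made at a new point. To arrange this, attach a fresh copy to the requested point by a very short edge, with these lengths summing to at most 1. A server at the copy is really at the original. Only the additive constant is affected.

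## 2 The Skeleton

In this section $\mu$ is a measure that starts at one point and always has total mass at least 2. It changes by transports of total cost $S$. From time to time there is a request at a new point $r$ with $\mu(r)\ge1$. Right after a request has been processed, mass at most $1/2$ may be added or removed at $r$; only Section 3 needs this.

Fix $\theta=1/40$ and an integer $N\ge2$. No constant in this section depends on $N$.

We maintain a tree $F$ on points of $\mathcal M$, in which the length of each edge is the distance between its ends. We also maintain a measure $m$ on its vertices and a coupling of $m$ with $\mu$. Initially $F$ is a single vertex. Mass added or removed at a request is added or removed in both measures.

**Definition 1 (Skeleton)** *Some vertices of $F$ are active, including all those of degree other than 2. A chain is a path between consecutive active vertices. The skeleton $T$ is the tree whose vertices are the active vertices and whose edges are the chains; $\ell(e)$ is the length of chain $e$.*

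*Suppose an inactive vertex $y$ lies at distances $a,a'$ along its chain from the ends $x,x'$. It gives the share $a'/(a+a')$ of its mass to $x$ and the rest to $x'$, and we put $R(y)=aa'/(a+a')$. The load $\lambda_x$ is $m(x)$ plus all shares given to $x$.*

To *flush* a chain is to move its interior mass to its ends according to these shares. This costs $2R(y)$ per unit of mass at $y$ and changes no load.

**Definition 2** *Let $p\neq q$ be vertices of $F$, and regard both as active. A chain $e$ on the path between them is eligible for $(p,q)$ if $\ell(e)\ge2d(p,q)$ and its distance along the path from $p$ or from $q$ is at most $N\ell(e)$.*

We use three operations. Vertices may be temporarily *protected* from the first two.

* *Deactivation.* An active vertex of degree 2 and load less than $\theta$ becomes inactive.
* *Retraction.* If a leaf $z$ has $m(z)<\theta$, activate its neighbor in $F$, move the mass of $z$ there, and delete $z$.
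* *Swap* of a pair $(p,q)$ that has an eligible chain, where $q$ is active. Activate $p$, and perform all possible deactivations with $p$ and $q$ protected. Let $e$ now be the longest eligible chain. Add the edge $pq$, flush $e$ and its two neighbors on the resulting cycle, and delete $e$.

To *clean* is to perform deactivations and retractions as long as possible, giving priority to deactivations. A request $r$ is processed as follows.

1. Mark a unit of $m$ that is coupled with mass at $r$. Let $u$ be the vertex of $F$ nearest to $r$. Activate and protect $u$, and clean.
2. Repeat the following $2/\theta$ times. While some pair $(p,u)$ has an eligible chain, swap the pair with the longest such chain and clean. Then *deliver* another $\theta/2$ of the marked mass to $u$, and clean.
3. Attach $r$ to $u$ as a leaf and move the marked unit to $r$. Stop protecting $u$, and clean.
4. While some pair of active vertices has an eligible chain, swap it and clean.

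An ineligible chain has length at most the larger of $2d(p,q)$ and $1/N$ times its distance from $\{p,q\}$. This gives:

**Fact 2** *If $(p,q)$ has no eligible chain, the first $j$ chains from $p$ toward $q$ have total length $O(2^jd(p,q))$. In a swap, the neighbors of $e$ on the cycle have length at most $2\ell(e)$, and $j$ consecutive chains of the cycle starting with $e$ have total length $O(2^j\ell(e))$.*

Call an active vertex *poor* if it has degree 2 and load less than $\theta/2$. For an interval $I$ of a chain, define $R_I$ like $R$, using the ends of $I$.

**Lemma 1** *The following hold at all times.*

*(a) Every leaf has mass at least $\theta/2$. At most $c_0$ vertices are poor, for an absolute constant $c_0$, and none is poor once a request has been processed.*

*(b) For every interval $I$ of a chain, $\sum m(y)R_I(y)\le\theta|I|$, where $y$ ranges over the interior of $I$.*

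**Proof.** (a) After cleaning, unprotected leaves have mass at least $\theta$, and unprotected active vertices of degree 2 have load at least $\theta$. A delivery lowers these by at most $\theta/2$, and it only adds mass to $u$. A deactivation raises the remaining loads. Every other operation affects the loads and degrees of $O(1)$ vertices. Those that become poor are dealt with by the deactivations that follow, unless they are protected.

A leaf created by a retraction inherits the mass of the old leaf. A leaf created in stage 3 has mass at least 1. A leaf created by a swap had degree 2 and load at least $\theta$, and both its chains were flushed.

(b) Interior masses never grow. So we need only consider the deactivation of a vertex $v$ interior to $I$. Let $f(y)$ be the share that $y$ would give to $v$ if the ends of $I$ were active, with $f(v)=1$. This is at most the actual share, and $R_I(y)\le|I|f(y)$. The sum is therefore at most $|I|\lambda_v<\theta|I|$. □

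In particular, the number of vertices of $T$ is at most a constant times the total mass. Later sections see only $T$ and $\lambda$, which change by the following steps.

**Definition 3** *There are three kinds of steps.*

* *A local step inserts or deletes a leaf or a vertex of degree 2, and transports load along the larger of the two trees. When an edge is split or two edges are merged, lengths add. The size of the step is the length of the shortest edge at that vertex plus the cost of the transport.*
* *A swap replaces the longest eligible edge $e$ of a pair $(p,q)$ by $pq$ and changes no load. Its size is $\ell(e)$.*
* *A delivery moves loads $a_i$ from vertices $x_i$ to a vertex $u$, where no pair $(x_i,u)$ has an eligible edge. Its size is $\sum a_id(x_i,u)$.*

**Lemma 2 (Skeleton Lemma)** *The steps have total size $O(S)$. Once a request $r$ has been processed, $r$ is a vertex of $T$ with $\lambda_r\ge1$, and no pair of vertices of $T$ has an eligible edge.*

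**Proof.** The second sentence follows from the procedure. The bounds below also hold for partial executions, so they show that the procedure terminates.

*Lengths.* Let $G_r$ be the cost of moving the marked unit to $r$ at the moment $r$ arrives, and let $G=\sum G_r$. Let $E$ be the total length deleted by swaps and retractions. The new leaf edge has length $d(u,r)\le G_r$, and a swap adds at most half of what it deletes. Hence $E\le2G$.

By Fact 2 and Lemma 1(b), flushes and retractions move $m$ at total cost at most $10\theta E$. Apart from these moves, a request lowers the cost of the coupling by $G_r$. Thus $G\le S+10\theta E$, which gives $G\le2S$ and $E\le4S$. Moving marked mass from its current positions directly to $u$ costs at most $2G+10\theta E=O(S)$ in total.

*Deactivations.* Give each vertex $x$ of $F$ the weight $w(x)=m(x)+\frac\theta2(\deg x-2)$, and give $u$ an extra $4\theta$ while it is protected. Weights are nonnegative by Lemma 1(a). Call a set *full* if its weight is at least $4\theta$. With $B(v,\tau)$ the closed ball in $F$, put

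$$U_v=\int_0^\infty\big(4\theta-w(B(v,\tau))\big)_+\,d\tau .$$

Let $U$ be the sum of $U_v$ over the active vertices. A vertex activated by a swap is counted only once the swap is complete. Initially $U=0$.

Suppose $v$ is deactivated and its shorter chain has length $a$. The mass within distance $a/2$ of $v$ is less than $2\theta$, so $U$ falls by $U_v\ge\theta a$. We show that $U$ rises by only $O(S)$ in total.

For a suitable constant $c_1$, every path with $c_1$ active vertices is full. Indeed, a vertex of degree at least 3 contributes $\theta/2$. So does the load of a vertex of degree 2 that is not poor and has both its chains on the path.

Say that $v$ *sees* $z$ if the path between them is not full. Such a path has fewer than $c_1$ active vertices, each of degree less than 10. Hence only $O(1)$ active vertices see a given $z$.

Let $\mathrm{sat}(z)$ be the least radius of a full ball around $z$. Suppose an operation takes weight at most $a$ from balls that contain $z$, and none from other balls. Then $U_v$ rises only if $v$ sees $z$ afterwards, and by at most $\min(a,4\theta)\,\mathrm{sat}(z)$, also measured afterwards. The contributions of several such $z$ add. We apply this to each operation.

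* Activating $u$ does not raise $U$, since $U_u=0$.
* A retraction moves the weight of the leaf to its neighbor $x$, so no ball loses weight. If $x$ is newly active, $U_x$ is at most the term of the deleted leaf.
* When mass is delivered from $y$, the path from $y$ to $u$ reaches either $u$ or $c_1$ active vertices within distance $O(d(y,u))$, by Fact 2. So $\mathrm{sat}(y)=O(d(y,u))$, and the total rise is $O(S)$.
* In stage 3 weight is lost only at $u$. We have $\mathrm{sat}(u)\le d(u,r)$ and $U_r=0$. Later additions and removals at $r$ leave $\{r\}$ full.
* In a swap, a newly active $p$ is joined to $u$, so $U_p=O(\ell(e))$. A ball around an active vertex loses weight only if it contains one of the at most four ends $z$ of the flushed chains. If the cycle has at least $c_1+4$ active vertices, Fact 2 gives $\mathrm{sat}(z)=O(\ell(e))$. Otherwise the cycle has length $L=O(\ell(e))$. Its total weight is unchanged, so the new ball of radius $\tau+L$ weighs at least as much as the old ball of radius $\tau$. In both cases $O(1)$ terms rise, each by $O(\ell(e))$.

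Hence the shorter chains at deactivated vertices have total length $O(S)$. A deactivation transports load at cost $2\lambda_vR(v)$, which is less than that length.

*Activations.* Consider the shorter chain at a newly activated vertex. In a retraction or a swap, it is no longer than what is deleted.

For $u$, let its length be $a$. Apply Lemma 1(b) to the interval of radius $a$ around $u$. It shows that the mass within distance $a/2$ of $u$ in $F$ is at most $16\theta/3<1/2$. So half of the marked mass lies at vertices $y$ farther away. If one of them has $d(y,u)\le a/4$, then the chain at $u$ toward $y$ is eligible, and the first swap deletes length at least $a/2$. Otherwise $a/8\le2G_r$. So these lengths also total $O(S)$.

Activating $x$ transports load at cost $2R(x)\lambda_x$. Let $\Gamma=\sum m(y)R(y)$, summed over inactive vertices. Let $f(y)$ be the share that $y$ gives to $x$, with $f(x)=1$. A direct computation shows that the activation lowers $\Gamma$ by $R(x)\sum mf^2$. By Lemma 1(b) on the two new chains,

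$$\lambda_x=\sum mf^2+\sum mf(1-f)\le\sum mf^2+2\theta .$$

Only deactivations raise $\Gamma$, each by at most $\theta R(v)$. So these transports cost $O(S)$.

*Deliveries.* A unit of mass delivered from $y$ contributes at most $d(y,u)+2R(y)$ to the size of the step, where $R(y)=0$ for active $y$. The second term is twice the fall in $\Gamma$. □

## 3 Resistance and Duality

We next follow a measure with whole servers, but promise a server only where logarithmic mass has gathered.

The input is a measure $\nu$ of integer total mass, initially at one point, which changes by transports and by *accesses*. An access is made at a new point $r$ with $\nu(r)\ge b$, for a threshold $b$. It is either a *deposit*, which adds a unit of mass and a server at $r$, or a *withdrawal*, which removes both.

**Lemma 3 (Bank Lemma)** *For every $H\ge2$ there is an integer $b=\Theta(\log H)$, $b\ge80$, with the following property. Suppose the total mass $|\nu|$ stays between $2b$ and $H$. Then a deterministic on-line algorithm can maintain a configuration of $|\nu|$ servers that has a server at the point of every access. Its cost is $O(\log^2H)$ times the transport cost of $\nu$.*

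Run the skeleton on $\nu/b$ with $N=2$, treating accesses as requests. Let $n=\Theta(H)$ bound the number of its vertices. We first build an electrical network on $T$ in which effective resistances are at most distances.

For each scale $\tau=2^i$, $i\in\mathbb Z$, give edges and vertices the weights

$$\alpha_\tau(e)=\Big(\min\Big\{\frac{\ell(e)}\tau,\;2-\frac{\ell(e)}\tau\Big\}-\frac1n\Big)_+,\qquad \alpha_\tau(x)=\sum_{e\ni x}\alpha_\tau(e).$$

An edge has positive weight at $O(\log n)$ scales, and $\sum_\tau\alpha_\tau(x)\le4\deg x$.

Each scale keeps an ordered list of *centers*. After each request, as long as some vertex of weight at least $1/n$ is farther than $\tau$ from all centers, append it to the list. If the list already has $4n^2$ entries, empty it first.

Give the centers independent random radii with density proportional to $e^{-x/(28\tau)}$ on $[\tau,\ \tau+28\tau\ln(8n^2)]$. A point belongs to the *cell* of the first center whose ball contains it, if there is one. Cells have diameter $O(\tau\log n)$. The radii are never sampled; we only take expectations over them.

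**Fact 3** *For a finite set of diameter $\delta$, the probability that the first ball meeting it does not contain it is at most $\delta/(14\tau)$.*

Indeed, the density at $x$ is at most $\big(\Pr[\text{radius}\ge x]+1/(4n^2)\big)/(28\tau)$. So a given ball cuts the set with probability at most $\frac{\delta}{28\tau}\big(\Pr[\text{it meets the set}]+1/(4n^2)\big)$. Multiply by the probability that no earlier ball meets the set, and sum.

For a large constant $c_2$, define the quadratic form

$$Q(\psi)=c_2\sum_{xy\in T}\frac{(\psi(x)-\psi(y))^2}{\ell(xy)}+c_2\sum_\tau\frac1\tau\,\mathbb E\sum_{\text{cells }A}\ \min_{z\in\mathbb R}\sum_{x\in A}\alpha_\tau(x)(\psi(x)-z)^2 .$$

**Lemma 4** *Consider $Q$ after each request, and let $\phi$ range over the 1-Lipschitz functions on $\mathcal M$.*

*(a) For all vertices $p,q$ and all functions $\psi$, $(\psi(p)-\psi(q))^2\le d(p,q)\,Q(\psi)$.*

*(b) $|\partial Q/\partial\phi(v)|=O(\deg v\cdot\log n)$.*

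*(c) The sum over all requests of $\sup_\phi\big(Q_{\rm old}(\phi)-Q_{\rm new}(\phi)\big)$ is $O(\log^3n)$ times the total size of the steps.*

**Proof.** (a) Choose a scale $\tau\in[2d(p,q),4d(p,q))$. If the tree path from $p$ to $q$ is shorter than $2\tau$, apply Cauchy–Schwarz to the first sum.

Otherwise take the shortest initial segment from $p$ of length at least $2\tau$. No edge is eligible, so its edges have length at most $\tau$. It therefore has length at most $3\tau$ and weight at least 1. Take a similar segment from $q$.

The union of the two segments has diameter at most $7\tau$. It contains a vertex of weight at least $1/n$, so some ball meets it. By Fact 3, it lies in one cell with probability at least $1/2$. In that event each segment has a vertex $x$ for which $(\psi(x)-z)^2$ is at most the term of that cell. The first sum controls the differences along the segments. Taking expectations proves (a).

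(b) Each incident edge contributes $O(1)$. Scale $\tau$ contributes $O(\alpha_\tau(v)\log n)$.

(c) Let $\Delta_\tau$ be the least cost of turning the old weights into the new, where moving a unit costs its distance and creating or destroying a unit costs $\tau$. A step of size $s$ inserts or deletes $O(1)$ edges of length at most $s$. It may also change the length and one end of another edge by at most $s$. So it contributes $O(s\log n)$ to $\sum_\tau\Delta_\tau$.

With the centers fixed, changing the weights changes $Q(\phi)$ by $O(\log^2n)\sum_\tau\Delta_\tau$. This follows from the bound on cell diameters and, for weight that moves between cells, from Fact 3.

Appending a center does not lower $Q$. Emptying a list lowers it by $O(n\tau\log^2n)$. To pay for this, consider

$$\sum_x\alpha_\tau(x)\min\{\tau,\ d(x,\text{centers})\}.$$

Weight changes raise this quantity by at most $\Delta_\tau$, and emptying raises it by at most $2n\tau$. The $4n^2$ appends that precede an emptying lower it by at least $4n\tau$. Hence the sum of $2n\tau$ over all emptyings is at most the sum of all $\Delta_\tau$. □

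**Proof of Lemma 3.** Take $b$ divisible by 80, and leave $b\theta/2$ servers idle. The others form a configuration $Z$, which we keep close to the target

$$Y_v=b\big(\lambda_v+\tfrac\theta4(\deg v-2)\big).$$

The totals agree, since $\sum(\deg v-2)=-2$. After a request, $Y_v\ge b\theta\deg v/12$. A step of size $s$ transports $Y$ at cost $O(bs)$. We maintain $0\le Z\le2Y$ between requests, and use the potential

$$\Phi=\max_{\phi\ \text{1-Lipschitz}}\ \langle Z-Y,\phi\rangle-Q(\phi).$$

It is nonnegative and initially zero.

After the skeleton has processed a request, send each server to the nearest vertex of the new tree. Since $Z\le2Y_{\rm old}$, this costs at most $2D(Y_{\rm old},Y_{\rm new})$. So far, $\Phi$ has risen by at most $3D(Y_{\rm old},Y_{\rm new})+\sup(Q_{\rm old}-Q_{\rm new})$.

Let $\phi$ be a maximizer. If $\phi(p)-\phi(q)=d(p,q)$ for distinct vertices $p,q$, move a server from $p$ to $q$. By the optimality of $\phi$, the old objective at any feasible $\phi+\psi$ is at most $\Phi-Q(\psi)$. Put $x=\psi(q)-\psi(p)$. By Lemma 4(a), the new objective is at most

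$$\Phi-d(p,q)+x-\frac{x^2}{d(p,q)}\le\Phi-\tfrac34d(p,q).$$

So $\frac43\Phi$ pays for the move, and after finitely many moves no such pair remains.

Lipschitz functions on the vertices extend to $\mathcal M$, so the maximizer is now unconstrained. That is, $Z-Y=\nabla Q(\phi)$. By Lemma 4(b), a suitable $b=\Theta(\log n)$ gives $|Z_v-Y_v|\le Y_v/2$. In particular there is a server at $r$. The deposit or withdrawal changes $Z_r$ and $Y_r$ equally, so it preserves $\Phi$ and $0\le Z\le2Y$.

The total cost is $O(\log^3n)$ times the size of the steps. By Lemma 2, that size is $O(1/b)$ times the transport cost of $\nu$. □

## 4 A Potential for the Spare Servers

Let a fractional algorithm of mass $h$ be given. Assume $h+C_0\log h\le k\le2h$ for a large constant $C_0$. Take $b$ from Lemma 3, with $H$ a large multiple of $h^2$. Define $\varepsilon$, $\gamma$ and $N$ by

$$3\varepsilon(h-\theta/2)=k-h+1,\qquad\gamma=\varepsilon\theta/4,\qquad N=2\lceil 2b/\gamma\rceil+4c_0 ,$$

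and run a skeleton with this $N$ on the fractional solution. Note that $\log N=O(\log h)$.

The *cushion* of a vertex is

$$\kappa_v=\varepsilon\big(\lambda_v+\tfrac\theta4(\deg v-2)\big).$$

Cushions are nonnegative, and they sum to $(k-h+1)/3\ge3b$. A vertex that is not poor has $\kappa_v\ge\gamma\max\{1,\deg v/3\}$. Any $N/2$ vertices therefore have total cushion at least $2b$, even if $2c_0$ of them are disregarded.

Each edge $e=xy$ carries two *portions* $g_{e,x},g_{e,y}\in[-\gamma/8,1+\gamma/8]$ with sum 1. Each vertex has a real *balance* $t_v$ and an integer number $X_v$ of servers. These are related by

$$X_v=\lambda_v+\kappa_v-t_v-1+\sum_{e\ni v}g_{e,v}.\tag{1}$$

The remaining servers belong to a bank whose measure is $\nu=2\kappa+t$. Summing (1) gives $\sum X_v+|\nu|=k$. Initially there is one vertex, and we choose $|t|\le1$ to make $X$ an integer.

**Fact 4** *Suppose $|t_v|\le\kappa_v/2$ for all $v$ once a request $r$ has been processed. Then $X_v>\lambda_v-1$ for all $v$. Hence $X\ge0$ and $X_r\ge1$.*

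Indeed, no vertex is poor at that time, so $\kappa_v/2>\gamma\deg v/8$. Our task is therefore to keep the balances small.

Suppose an amount $a$ of the quantity $\lambda+\kappa-t$ passes along an edge $e$ from $x$ to $y$. We preserve (1) by a *push*: raise $g_{e,x}$ and lower $g_{e,y}$ continuously by $a$. Whenever $g_{e,y}$ reaches $-\gamma/8$, move one server and one unit of portion from $x$ to $y$. Give the edge the potential

$$\frac{4\ell(e)}\gamma\,\mathrm{dist}\big(g_{e,y},[\gamma/8,1-\gamma/8]\big).$$

It lies in $[0,\ell(e)]$ and falls by $\ell(e)$ at each server move. We get:

**Fact 5** *Including the change in the edge potential, a push costs at most $\ell(e)\min\{4a/\gamma,\ a+2\}$.*

A *$\tau$-cluster* is a component of $T$ after the edges longer than $\tau$ are deleted. Write $C_\tau(x)$ for the one containing $x$. A cluster is *light* if its cushion is less than $2b$. Let $\chi(z)$ equal 1 for $z\le b$, equal 0 for $z\ge2b$, and be linear in between. Put

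$$\beta(x)=\sup_{\tau\ge0}\ \tau\,\chi\big(\kappa(C_\tau(x))\big).$$

**Fact 6** *If $\tau<\beta(x)$, then $C_\tau(x)$ is light and $\beta$ is constant on it. The cluster $C_{\beta(x)}(x)$ has cushion more than $b$, and $\beta\le\beta(x)$ on it.*

For the first sentence, note that only scales above $\tau$ determine the supremum, and all of $C_\tau(x)$ shares those clusters. For the second, cushion at most $b$ would make the supremum larger. The last claim follows from the first sentence.

**Definition 4** *Let $\sigma(C)=t(C)/\kappa(C)$. The potential is*

$$P(t)=\int_0^\infty\sum_{\substack{\tau\text{-clusters }C\\ \beta(C)>\tau}}\frac{t(C)^2}{\kappa(C)}\,d\tau=\sum_x\kappa_x\int_0^{\beta(x)}\sigma(C_\tau(x))^2\,d\tau .$$

We keep $t_x=0$ wherever $\kappa_x=0$, and omit terms with zero cushion. The function $P$ is quadratic in $t$:

$$P(t+\xi)=P(t)+2\langle\varphi,\xi\rangle+P(\xi),\qquad\varphi(x)=\int_0^{\beta(x)}\sigma(C_\tau(x))\,d\tau .$$

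If scales above $\tau$ contribute nothing to $P(\xi)$, then Cauchy–Schwarz gives

$$P(\xi)\le\tau\sum_x\xi_x^2/\kappa_x.\tag{2}$$

Let $\Lambda$ be a large multiple of $\gamma^{-1}\log^5h$. The *amortized cost* of an operation is the sum of:

* its server moves outside the bank;
* the changes in the edge potentials and in $\Lambda P$;
* the transport of $\nu$, at the price $O(\log^2h)$ of Lemma 3.

**Lemma 5 (Balancing Lemma)** *From a state with $|t|\le\kappa$ we can reach one with $|t|\le\kappa/2$ at amortized cost at most zero.*

**Proof.** Let $\eta=c/\log^2h$ for a small constant $c$. We apply two kinds of moves as long as possible.

*Path moves.* Let $I,I'$ be sets of $j\le N$ vertices each, lying on a path with at most $2j+c_0$ edges. Let $\tau$ be the length of the longest edge of the path. Let $\gamma'$ be the minimum of $\gamma$ and the cushions in $I\cup I'$. We require that $\gamma'=\gamma$, or else that $j=1$ and $\gamma'>0$.

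Suppose the mean of $\varphi$ on $I$ exceeds its mean on $I'$ by at least $2\eta\tau$. Then add $\eta\gamma'(1_{I'}-1_I)$ to $t$, using pushes along the path. By (2), $P$ falls by at least

$$4\eta^2\gamma'j\tau-2\eta^2\gamma'j\tau=2\eta^2\gamma'j\tau .$$

The amount pushed over any edge is at most $j\eta\gamma'=O(\eta b\gamma'/\gamma)$. By Fact 5, the pushes and the transport of $\nu$ together cost $O(j\tau(\gamma'/\gamma)\log h)$. The fall in $\Lambda P$ covers this.

*Bank moves.* Let $\kappa_x>0$ and $\beta=\beta(x)>0$. By Fact 6, $C_\beta(x)$ contains a subtree $J\ni x$ with at most $N$ vertices and $\kappa(J)\ge b$.

Suppose the $\kappa$-weighted mean of $\varphi$ on $J$ has absolute value at least $\beta/10$. Then change $t(J)$ by one unit, with the opposite sign, in proportion to $\kappa$. This takes pushes inside $J$ and one deposit or withdrawal at $x$. By Fact 6 and (2), $P$ falls by at least $\beta/5-\beta/b\ge\beta/10$.

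To make the access, we carry $b$ units of $\nu$ from $J$ to $x$ and back. The whole move costs $O(Nb\beta\log^2h)=O(\beta\gamma^{-1}\log^4h)$, which is again covered.

There are finitely many possible moves and each lowers $P$ by a fixed amount, so the process stops. Finally, a vertex with $\beta(x)=0$ has $\kappa_x\ge2b$. There we make $|t_x|\le1$ by deposits or withdrawals. These need no transport and do not affect $P$.

*Executing the moves in the bank.* The measure $2\kappa+t$ might be negative in the middle of this process, so we pass the moves to the bank together at the end. The initial balances $t$ and final balances $t'$ are both at least $-\kappa$. Set aside one copy of $\kappa$ for making the accesses.

Take an optimal transport from $\kappa+t$ plus the deposits to $\kappa+t'$ plus the withdrawals. It costs no more than the transports charged above. Whenever it sends a whole unit from deposits at one vertex to withdrawals at one vertex, move that server directly and cancel the pair. Only $O(h^2)$ deposits remain. Perform them, then the transport, then the withdrawals. The bank's measure stays nonnegative, with total mass between $2b$ and $H$.

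*The final balances.* Let $x,y$ have positive cushion and be joined by a path with at most $N$ vertices and no edge longer than $\tau$. We claim that

$$|\varphi(x)-\varphi(y)|\le\omega\tau,\qquad\text{where }\omega=O(\eta\log N).\tag{3}$$

List the vertices of the path that are not poor. Since no path move applies, the means of $\varphi$ on the first $2^i$ and the first $2^{i+1}$ of them differ by at most $\eta\tau$. The same holds from the other end. The longest such prefix and suffix have means within $2\eta\tau$. Moves with $j=1$ compare $x$ and $y$ with the ends of the list, or with each other if the list is empty. This proves (3).

Now fix $x$ with $\kappa_x>0$ and $\beta=\beta(x)>0$. Let $\{x\}=A_0\subset A_1\subset\dots\subset A_j$ be its clusters at scales below $\beta$, where $A_i$ appears at scale $\tau_i$. They are light, so they have fewer than $N$ vertices. Write $\bar\varphi$ for $\kappa$-weighted means. The weighted mean of $\sigma$ over the parts of any partition of $A$ is $\sigma(A)$. Therefore

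$$\bar\varphi(A_j)=\beta\,\sigma(A_j),\qquad\bar\varphi(A_i)-\bar\varphi(A_{i+1})=\tau_{i+1}\big(\sigma(A_i)-\sigma(A_{i+1})\big).$$

No bank move applies, so (3) and the first identity give $|\sigma(A_j)|\le1/10+\omega$. The second identity and (3) give

$$|\sigma(A_i)-\sigma(A_{i+1})|\le\omega\,\frac{\kappa(A_{i+1}\setminus A_i)}{\kappa(A_{i+1})}.$$

At most $c_0$ of the clusters have cushion below $\gamma$. So these fractions sum to at most $c_0+\ln(2b/\gamma)$. Hence $|t_x|/\kappa_x\le1/10+O(\eta\log^2N)\le1/2$. □

Next we bound the effect of changes in the skeleton on $P$. Call two vertices *$\delta$-linked* if they lie in the same $\delta$-cluster, or if both lie in $\delta$-clusters with at least $N/2$ vertices. At scales $\tau\ge\delta$, a light cluster then contains both or neither.

**Lemma 6** *Suppose $|t|\le\kappa$.*

*(a) Changing the length of an edge by $\delta$ changes $P$ by $O(b\delta)$.*

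*(b) With $\kappa$ and $t$ held fixed, a swap of size $s$ changes $P$ by $O(bs)$. Afterwards $p$, $q$ and the ends of the deleted edge are pairwise $4s$-linked.*

*(c) Suppose a step moves amounts $a_i$ of cushion between $\delta_i$-linked vertices, and each unit of cushion carries its ratio $t/\kappa$ along. Then this changes $P$ by $O(\sum a_i\delta_i)$.*

**Proof.** In the second formula for $P$, the term of a vertex $z$ depends only on its light clusters, and its integrand lies in $[0,1]$. The light clusters containing a given vertex are nested, so their union has cushion less than $2b$. A change at $O(1)$ vertices therefore affects terms of total cushion $O(b)$.

(a) The clusters change only on an interval of scales of length $\delta$, and each $\beta(z)$ changes by at most $\delta$.

(b) Say the deleted edge $e$ is within distance $Ns$ of $p$, and let $\tau\ge4s$. If no edge of the path from $p$ to $q$ is longer than $\tau$, the $\tau$-clusters do not change.

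Otherwise every such edge is ineligible, so it is farther than $N\tau$ from both $p$ and $q$. The old cluster of $q$ then has more than $N$ vertices. The old cluster of $p$ contains $e$, and beyond $e$ it contains a path of length more than $N\tau-(N+1)s\ge N\tau/2$. The swap cuts off the part beyond $e$ and joins the rest to the cluster of $q$. All four clusters have at least $N/2$ vertices.

Thus light clusters change only at scales below $4s$, and each $\beta(z)$ changes by at most $4s$. The claim about linked vertices is the case $\tau=4s$.

(c) Interpolate linearly. A cluster with $N/2$ vertices is not light at any intermediate time. Consider moving an amount $da$ between $\delta$-linked vertices. At each scale below $\delta$, it changes two terms $t(C)^2/\kappa(C)$ by $O(da)$. It changes $\beta(z)$ by at most $\delta\,da/b$, and only on vertices of total cushion $O(b)$. □

**Lemma 7** *A step of size $s$ can be followed at amortized cost $O(\Lambda bs)$, preserving (1) and $|t|\le\kappa/2$.*

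**Proof.** We first describe a *shift*. Suppose (1) is off by $a$ at $x$ and by $-a$ at $y$, where $x$ and $y$ are $\delta$-linked and have positive cushion. Absorb the error into $t_x$ and $t_y$ in small pieces, applying Lemma 5 after each piece.

Before each piece, $|\varphi(x)-\varphi(y)|\le\delta$, because scales above $\delta$ contribute equally to both. If the pieces are small enough, $|t|\le\kappa$ is preserved and the quadratic terms are negligible. The amortized cost is

$$O\big(a\Lambda\delta+a\,d(x,y)\log^2h\big).\tag{4}$$

If $x$ or $y$ has zero cushion, first push its error over at most $c_0$ edges to a vertex of positive cushion in its $\delta$-cluster. If there is no such vertex, the cluster has at most $c_0$ vertices and contains both $x$ and $y$, so pushes alone remove the error. By Fact 5, the bound (4) still holds.

*Local steps.* Work in the larger tree, where the extra vertex has $\lambda=\kappa=t=0$ at one end of the step. The cushion is transported along this tree at cost $O(s)$. Let it carry its balance, which preserves $|t|\le\kappa/2$, and restore (1) by pushes. By Fact 5 and Lemma 6(c), this costs $O(\Lambda s)$.

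It remains to insert or delete the empty vertex. An empty leaf does not affect $P$. An empty vertex of degree 2 acts like a single edge as long as the longer of its two edges. So by Lemma 6(a), $P$ changes by $O(bs)$.

An inserted leaf takes portion 1 of its edge, and both halves of a split edge copy its portions. Either way (1) holds with no server at the new vertex. Before deleting an empty vertex $v$, we have $X_v\in\{-1,0,1\}$. Move at most one server, with one unit of portion, along its shortest edge to make $X_v=0$. Then reverse the insertion. These moves and the changes in edge potentials cost $O(s)$.

*Deliveries.* The vertices $x_i$ and $u$ are $\delta$-linked for $\delta=2d(x_i,u)$. Indeed, any longer edge on their path is ineligible, so it is farther than $N\delta$ from both. Move the cushion $\varepsilon a_i$ with its balance. The error left in (1) is $O(a_i)$ between $x_i$ and $u$, and shifts remove it. By Lemma 6(c) and (4), the cost is $O(\Lambda s)$.

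*Swaps.* Change the tree, and give the new edge the portions 1 and 0. Then move cushion at most $2\gamma$, with its balance, from the ends of the deleted edge to $p$ and $q$. The errors in (1) are $O(1)$, sum to zero, and lie on these vertices. The vertices are pairwise $4s$-linked and within distance $(N+2)s$. By Lemma 6 and (4), the cost is $O(\Lambda bs+Ns\log^2h)=O(\Lambda bs)$. □

We can now prove our results.

**Theorem 1** *Let $h\ge2$ and $h+C_0\log h\le k\le2h$. On any metric space, given a fractional on-line algorithm of mass $h$, there is a deterministic on-line algorithm with $k$ servers whose cost is at most $O\big(\frac{k}{k-h+1}\log^6h\big)$ times the fractional cost, plus a constant.*

**Proof.** Follow every step of the skeleton as in Lemma 7. By Fact 4 and Lemma 3, each request ends with a genuine configuration of $k$ servers that covers it. All potentials are nonnegative and start at zero. By Lemma 2, the cost is $O(\Lambda b)=O(\varepsilon^{-1}\log^6h)$ times the fractional cost, plus a constant for the fresh copies. □

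**Theorem 2** *For every metric space and all $k\ge h\ge2$, some deterministic on-line algorithm with $k$ servers is $O\big(\frac{k}{k-h+1}\log^8h\big)$-competitive against $h$ servers.*

**Proof.** We may assume $k\le2h$, leaving any further servers idle. If $k-h\ge C_0\log h$, apply Theorem 1 to the algorithm of Fact 1. Otherwise run the work function algorithm with $h$ servers. Its ratio is at most $2h-1$ [12], which in this range is $O\big(\frac{k}{k-h+1}\log h\big)$. □

As in paging, the algorithm need not know $h$.

**Corollary 1** *For every metric space and every $k\ge2$, one deterministic algorithm with $k$ servers is $O\big(\frac{k}{k-h+1}\log^9k\big)$-competitive against $h$ servers for all $h\le k$ simultaneously.*

**Proof.** Take the algorithms of Theorem 2 for $h=k+1-2^i$, where $1\le2^i\le k/2$. There are $L=O(\log k)$ of them. Since $\mathrm{opt}_h$ is nonincreasing in $h$, for each $h$ one of them has ratio $O\big(\frac k{k-h+1}\log^8k\big)$.

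Combine them in the standard way (see [1]). In phase $j$, follow algorithm $j\bmod L$ until its total cost would exceed $(1+1/L)^j$, and then return to the initial configuration. Phase $j$ costs at most $2(1+1/L)^j$. At most $L$ phases begin after this budget exceeds the cost of the best algorithm. So the total is $O(L)$ times that cost, plus a constant. □

The argument of Young [16] now gives a statement about the classical case $h=k$.

**Corollary 2** *Let $K\ge2$ and $0<\delta,\zeta<1$. For every request sequence, and for all but $\delta K$ values of $k\in\{2,\dots,K\}$, the algorithm of Corollary 1 costs at most*

$$O\big(\delta^{-1}\log(2/\zeta)\log^9K\big)\cdot\max\{\mathrm{opt}_k,\ \zeta\,\mathrm{opt}_1\}$$

*plus a constant.*

**Proof.** Let $f(k)$ be the maximum above, and let $s=\lfloor\delta K/\log_2(2/\zeta)\rfloor$. Discard all $k\le s$ and all $k$ with $f(k-s)>2f(k)$. If $s=0$, nothing is discarded. Otherwise each residue class modulo $s$ loses at most $1+\log_2(1/\zeta)$ values. For the remaining $k$, apply Corollary 1 with $h=k-s$. □

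## 5 Research Directions

The exponent 8 is unlikely to be tight. For $k=2h$, the worst-case deterministic ratio now lies between $\Omega(\log\log h)$ [5] and $O(\log^8h)$. We do not know whether the rounding in Theorem 1 needs any logarithmic loss.

Our bound also says nothing new when there are very few spare servers. It would be interesting to replace $\log h$ by $\log(k-h+2)$ in Theorem 2. A large constant number of spare servers would then reduce the ratio by any desired constant factor.
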